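# The Regret Exponent of One-Dimensional Multi-Fidelity Safe Optimization with Brownian and Matérn-1/2 Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** An approximate model can make safe controller tuning faster. We determine by how much for a scalar parameter and a linear auto-regressive prior with Brownian or Matérn-1/2 kernels, when the low-fidelity cost is known exactly and the true cost is observed in Gaussian noise. Regret is measured against the best point in the safe interval of a known seed. If the probability of any unsafe sample in $T$ rounds must be at most $T^{-s}$ with $s\ge 1/2$, the optimal expected regret is $T^{\alpha(a)+o(1)}$, where $a<1$ is the correlation between the local increments of the two fidelities. The exponent decreases continuously and strictly from $2/3$ towards $1/2$ as $a$ grows. We also characterize the optimal exponent for $0<s<1/2$. In that range, a sufficiently accurate model attains the unconstrained exponent $1/2$. For $s\ge1/2$, no imperfect model does.

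## I. Introduction

A controller is often tuned on hardware after it has been studied in simulation. Each hardware trial should keep the cost below a safety limit, so the region known to be safe must be enlarged gradually. This becomes expensive near the limit, and the designer must eventually decide whether anything better lies ahead. We study how much a simulator helps with that decision.

Gaussian process (GP) optimization is usually analyzed through the information gain [2], and SafeOpt extends this analysis to safe exploration [3]. Lau, Srivastava and Bopardikar [1] introduced SafeSlope, which needs no Lipschitz constant, and applied it to the linear auto-regressive (AR-1) model [4]. They bound the information gain by the eigenvalues of the error kernel. A better simulator scales these eigenvalues down, which shortens the guaranteed search time. Their experiments also show lower cumulative regret, but they give no lower bound.

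Regret upper bounds are known for safe optimization under additional structure [5], [6], and for unconstrained multi-fidelity optimization [7], [8]. Without a safety constraint, the optimal Bayesian regret in one dimension is $\sqrt T$ up to logarithms, both for smooth priors [9] and for Brownian motion [10]. A recent general lower bound concerns unconstrained worst-case kernel bandits [11]. We know of no published matching bounds that quantify the value of a correlated simulator under a safety constraint.

The closest probabilistic work is by Mallein and Miłoś [12]. They show that the conditional probability that one Brownian motion stays above another has an almost sure decay exponent that depends on the variance ratio. We need the fractional moments of this probability, whose integer moments arise in Brownian pursuit [13]. Our use of correlation inequalities, subadditivity and log-concavity follows [12]. The optimization phase of our algorithm follows [10], [14].

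For the one-dimensional Brownian and Matérn-1/2 models of Section II, our main contributions are as follows.

1) We prove a regret lower bound for all policies with risk at most $T^{-s}$. An algorithm called SafeStop matches it in the exponent for every $s>0$.

2) We show that for $s\ge1/2$, every increase in the correlation between the fidelities strictly lowers the optimal *power* of $T$. Every exponent in $(1/2,2/3]$ occurs.

3) We identify $T^{-1/2}$ as the critical risk. An imperfect simulator can remove the polynomial price of safety if and only if $s<1/2$.

## II. Problem Overview

### A. Motivating Scenario

Suppose that a gain $x\in[0,1]$ is increased from a safe value $0$, and that the cost $f(x)$ comes within $\epsilon$ of the limit $h$. Going further safely takes about $\epsilon^{-2}$ noisy trials, all at a poor gain. Stopping may forfeit a much better gain for the rest of the horizon. The simulator helps by forecasting whether the cost is about to cross the limit or turn back.

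### B. The AR-1 Prior

As in [1], let $f=\rho f_L+\delta$, where $f_L$ and $\delta$ are independent GPs and $f_L$ is observed everywhere without noise. We use the continuous domain $[0,1]$, an extension proposed in [1, Sec. V-A].

Each GP has either a Brownian kernel $\sigma^2\min(x,x')$ or a Matérn-1/2 kernel $v^2e^{-|x-x'|/l}$. In the second case, put $\sigma^2=2v^2/l$. The hyperparameters are known, with $\sigma_L,\sigma_\delta>0$. We condition on known values of $f_L(0)$ and $\delta(0)$ with $f(0)<h$.

After shifting and rescaling the cost, we have $h>0$ and

$$f=aW+bB,\qquad a^2=\frac{\rho^2\sigma_L^2}{\rho^2\sigma_L^2+\sigma_\delta^2},\qquad b=\sqrt{1-a^2}.\tag{1}$$

Here $W$ is known, $B$ is unknown, and both start at $0$. For Brownian kernels they are independent standard Brownian motions. We call $a\in[0,1)$ the *correlation* and $b$ the *relative error* of the simulator.

### C. Problem Statement

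A policy may be randomized and knows $W$ and the horizon $T$. In round $t$ it selects $x_t\in[0,1]$ and observes $f(x_t)$ plus independent $N(0,\xi^2)$ noise, where $\xi>0$. Define

$$\tau=\min\{1,\inf\{x:f(x)\ge h\}\},\qquad f^*=\min_{[0,\tau]}f,\qquad R_T=\sum_{t=1}^T\big(f(x_t)-f^*\big)_+ .$$

Policies are allowed to sample beyond $\tau$. Let $\mathcal U$ be the event that $f(x_t)>h$ for some $t\le T$. Our goal is to determine

$$\mathcal R_T(s)=\inf\{\mathbb E R_T:\ \mathbb P(\mathcal U)\le T^{-s}\}.$$

Probabilities include the draw of both fidelities. All model parameters stay fixed as $T\to\infty$, and $\tilde O$ hides powers of $\log T$.

## III. Algorithms and Main Results

We first quantify the simulator's forecast. We then describe SafeStop and state the guarantees.

### A. The Low-Fidelity Forecast

Under the Brownian prior, let

$$Z_\epsilon=\mathbb P\Big(\max_{[0,1]}f<\epsilon\ \Big|\ W\Big),\qquad \zeta_a(q)=\lim_{\epsilon\downarrow0}\frac{\log\mathbb E Z_\epsilon^q}{\log\epsilon},\quad q\in[0,1].$$

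Thus $Z_\epsilon$ is the chance, given the simulator, that a margin $\epsilon$ is never used up. By Lemma A.2, the limit exists and is continuous, concave and nondecreasing in $q$, with $q\le\zeta_a(q)\le1$. Let $\alpha(a)\in[1/2,2/3]$ be the unique solution of

$$\zeta_a(\alpha)=2(1-\alpha).\tag{2}$$

To interpret (2), note that the better of continuing and stopping costs about

$$\min\{\epsilon^{-2},TZ_\epsilon\}\le\epsilon^{-2(1-q)}(TZ_\epsilon)^q .$$

At $q=\alpha(a)$, the mean of the right side is $O(T^q)$ for every $\epsilon$.

To treat all risk levels, we also define

$$I(u)=\max_{q\in[0,1]}\big\{u\big(q+\tfrac12\zeta_a(q)\big)-q\big\}.\tag{3}$$

This function is convex, nondecreasing and $3/2$-Lipschitz, with $I(0)=0$ and $I(1)=1/2$.

### B. The SafeStop Algorithm

Fix a cap $\bar u\in(0,1]$. Let $\Lambda=A\log T$ for a large constant $A$, and set

$$\epsilon_j=h2^{-j},\qquad r_j=\epsilon_j^2/\Lambda,\qquad n_j=\lceil\xi^2\Lambda/\epsilon_j^2\rceil .$$

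A *level-$j$ probe* of $x$ averages $n_j$ new observations to give $\hat f(x)$. The algorithm extends $W$ beyond $1$ by an independent Brownian motion. It starts with frontier $z=0$ and level $j=1$, and ends after $T$ observations.

**Step 1:** If $j\ge4$, compute the following probability over a standard Brownian motion $\beta$:

$$\hat Z(z,j)=\mathbb P_\beta\big(a[W(z+y)-W(z)]+b\beta(y)<8\epsilon_j\ \ \forall y\in[0,r_1]\big).$$

If $T\epsilon_j^2\hat Z(z,j)\le1$, set $D=[0,z]$ and go to Step 4.

**Step 2:** If $\epsilon_j^{-2}>T^{\bar u}$, set $D=[0,1]$ and go to Step 4.

**Step 3:** Probe $z$ at level $j$. If $\hat f(z)+3\epsilon_j\le h$, advance $z$ by $r_j$ and reset $j=1$. Otherwise, increase $j$ by one. If $z\ge1$, set $D=[0,1]$ and go to Step 4. If not, return to Step 1.

**Step 4:** Let $\mathcal A_1=D\cap r_1\mathbb Z$. For $j=1,2,\dots$, probe all of $\mathcal A_j$ at level $j$ and keep the points with $\hat f\le\min_{\mathcal A_j}\hat f+3\epsilon_j$. Form $\mathcal A_{j+1}$ by replacing each kept point $x$ with $D\cap r_{j+1}\mathbb Z\cap[x,x+r_j)$.

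Step 2 deliberately spends the permitted risk on rare, expensive instances. For $\bar u=1$ and large $T$, it never applies.

### C. Theoretical Results

All statements concern the model of Section II. The theorems are proved in the Appendix.

**Theorem 3.1 (SafeStop Guarantees).** Let $s>0$, and suppose that $\bar u=1$ or $I(\bar u)>s$. For a sufficiently large constant $A$, SafeStop satisfies $\mathbb P(\mathcal U)=o(T^{-s})$ and

$$\mathbb E R_T=\tilde O\Big(\sqrt T+\max_{0\le u\le\bar u}T^{\,u-I(u)}\Big).$$

Our main result is that no policy achieves a better exponent.

**Theorem 3.2 (Optimal Regret).** For every $a\in[0,1)$ and $s>0$, we have $\mathcal R_T(s)=T^{\alpha(a,s)+o(1)}$, where

$$\alpha(a,s)=\max\Big\{\tfrac12,\ \max_{u\in[0,1]:\,I(u)\le s}\big(u-I(u)\big)\Big\}.$$

For $s\ge1/2$, this exponent equals $\alpha(a)$. Without the safety constraint, the optimal regret is $T^{1/2+o(1)}$ for every $a\in[0,1)$.

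The simulator therefore affects the exponent only because of safety. The next theorem describes this effect.

**Theorem 3.3 (Dependence on Fidelity).** The map $a\mapsto\alpha(a)$ is a continuous, strictly decreasing bijection from $[0,1)$ onto $(1/2,2/3]$. Moreover,

$$\frac12+\frac b9\ \le\ \frac{\pi}{2\pi-\arccos(a^2)}\ \le\ \alpha(a)\ \le\ \frac12+\frac b{\sqrt2}.\tag{4}$$

For $s\ge1/2$, safety thus multiplies the regret by $T^{\Theta(b)}$.

**Corollary 3.1 (Critical Risk).** If $s\ge1/2$, then $\alpha(a,s)>1/2$ for every $a<1$. If $s+3b^{2/3}\le1/2$, then $\alpha(a,s)=1/2$.

*Proof.* The first claim follows from (4). For the second, Lemma A.9 gives $\zeta_a(q)\ge1-b/\sqrt q$. Taking $q=b^{2/3}$ in (3) yields $I(u)\ge u/2-\frac32b^{2/3}$ on $[0,1]$. Hence $I(u)\le s$ implies $u-I(u)\le s+3b^{2/3}$. ∎

**Remark 3.1.** The information gain in [1, Thm. 3.2] sees the simulator only through the error kernel. A regret bound of that kind which holds for every known $f_L$ also covers $f_L\equiv0$. By Theorem 3.2 with $a=0$, its exponent is at least $2/3$, however small the fixed error variance is. The improvement in Theorem 3.3 comes from the shape of $f_L$ ahead of the frontier.

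## IV. Numerical Results

The table evaluates Theorem 3.3, with endpoints rounded outwards. It involves no simulation.

| Relative error $b$ | Optimal exponent for $s\ge1/2$ |
|---|---|
| $1$ (no simulator) | $2/3$ |
| $1/\sqrt2$ | in $[3/5,\ 2/3)$ |
| $0.2$ | in $[0.523,\ 0.642]$ |
| $0.05$ | in $[0.505,\ 0.536]$ |
| $0.01$ | in $[0.501,\ 0.508]$ |

For $b=0.01$, Corollary 3.1 shows that relaxing the risk to $T^{-0.36}$ gives exponent exactly $1/2$.

## V. Discussion and Extensions

### A. Fixed Risk

For a risk that does not depend on $T$, our upper bounds apply with any $s>0$. Together with Lemma A.8, they give exponent $1/2$ whenever $3b^{2/3}<1/2$. We do not determine the fixed-risk exponent in general.

### B. Other Domains and Kernels

With the same benchmark $f^*$, the lower bounds cover policies restricted to a grid, including SafeSlope when it meets the risk constraint. The proofs use independent increments and the order of the line. We make no claim about smoother kernels, several gains, or the exact LQR cost. We also have no closed form for $\alpha(a)$ when $0<a<1$.

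## VI. Conclusion

For one-dimensional Brownian and Matérn-1/2 AR-1 priors and polynomially small risk, the fractional moments of the simulator's forecast determine the optimal regret exponent. At risk $T^{-s}$ with $s\ge1/2$, the exponent exceeds $1/2$ by an amount of the order of the simulator's relative error. A natural next step is to charge for low-fidelity evaluations.

## References

[1] E. Lau, V. Srivastava, S. D. Bopardikar, "A multi-fidelity Bayesian approach to safe controller design," arXiv:2304.11023.

[2] N. Srinivas, A. Krause, S. Kakade, M. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, 2012.

[3] Y. Sui, A. Gotovos, J. Burdick, A. Krause, "Safe exploration for optimization with Gaussian processes," *ICML*, 2015.

[4] M. Kennedy, A. O'Hagan, "Predicting the output from a complex computer code when fast approximations are available," *Biometrika*, 2000.

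[5] S. Amani, M. Alizadeh, C. Thrampoulidis, "Regret bounds for safe Gaussian process bandit optimization," arXiv:2005.01936.

[6] A. Losalka, J. Scarlett, "No-regret algorithms for safe Bayesian optimization with monotonicity constraints," arXiv:2406.03264.

[7] K. Kandasamy et al., "Multi-fidelity Gaussian process bandit optimisation," *JAIR*, 2019.

[8] M. Lu et al., "A fused Gaussian process bandit framework for multi-fidelity Bayesian optimization," arXiv:2611.32092.

[9] J. Scarlett, "Tight regret bounds for Bayesian optimization in one dimension," *ICML*, 2018.

[10] Z. Wang, V. Y. F. Tan, J. Scarlett, "Tight regret bounds for noisy optimization of a Brownian motion," arXiv:2001.09327.

[11] C. Ma, J. Scarlett, "A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits," arXiv:2610.11082.

[12] B. Mallein, P. Miłoś, "Brownian motion and random walk above quenched random wall," arXiv:1507.08578.

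[13] W. V. Li, Q.-M. Shao, "Capture time of Brownian pursuits," *Probab. Theory Relat. Fields*, 2001.

[14] J.-B. Grill, M. Valko, R. Munos, "Optimistic optimization of a Brownian," *NeurIPS*, 2018.

[15] C. Borell, "The Brunn–Minkowski inequality in Gauss space," *Invent. Math.*, 1975.

[16] C. Borell, "Positivity improving operators and hypercontractivity," *Math. Z.*, 1982.

[17] R. D. DeBlassie, "Exit times from cones in $\mathbb R^n$ of Brownian motion," *Probab. Theory Relat. Fields*, 1987.

[18] Z. Kabluchko, V. Vysotsky, D. Zaporozhets, "Convex hulls of random walks, hyperplane arrangements, and Weyl chambers," arXiv:1510.04073.

[19] M. McCoy, J. Tropp, "From Steiner formulas for cones to concentration of intrinsic volumes," *Discrete Comput. Geom.*, 2014.

[20] S. Asmussen, P. Glynn, J. Pitman, "Discretization error in simulation of one-dimensional reflecting Brownian motion," *Ann. Appl. Probab.*, 1995.

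## Appendix

Throughout, $T$ is large, and the positive constants $c,C$ do not depend on $T$ or on the policy. We write $\|\cdot\|$ for the supremum norm on $[0,1]$, $\Phi$ for the normal distribution function, and $\Omega_M=\{\|W\|,\|B\|\le M\}$. We abbreviate $\zeta=\zeta_a$ and $M_q(\epsilon)=\mathbb EZ_\epsilon^q$. For absolutely continuous $g$ with $g(0)=0$, let $|g|_*^2=\int_0^1g'^2$.

### A. Preliminaries

We use the following known facts. In them, $\beta$ is a standard Brownian motion and functionals are measurable.

**(F1)** Bounded functionals of $\beta$ that are both nonincreasing in the path are nonnegatively correlated [12, Fact 2.1].

**(F2)** $Z_\epsilon$ is a log-concave function of the path $W$ (Prékopa–Leindler; see [12, Lemma 2.6]).

**(F3)** For $F\ge0$ and $p>1$, the Cameron–Martin formula and Hölder's inequality give
$$\mathbb EF(\beta+g)\le(\mathbb EF(\beta)^p)^{1/p}\exp\big(|g|_*^2/(2p-2)\big).$$

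**(F4)** If $|F(w+g)-F(w)|\le\ell|g|_*$ for all $w,g$, and $m$ is a median of $F(\beta)$, then $\mathbb P(F(\beta)<m-\ell t)\le e^{-t^2/2}$ for $t\ge0$ [15].

**(F5)** Let $\beta,\beta'$ be Brownian motions with correlation $\varrho\ge0$. If $0<q<p<1$ and $\varrho^2\le(1-p)/(1-q)$, then $\|\mathbb E[F(\beta)\mid\beta']\|_{L^q}\ge\|F(\beta)\|_{L^p}$ for $F\ge0$ [16].

**(F6)** Planar Brownian motion started at a fixed point of a wedge of angle $\theta$ stays inside until time $t$ with probability $O(t^{-\pi/(2\theta)})$ [17].

**(F7)** Let $\mathbf v$ be the projection of a standard Gaussian vector onto $\{v_1\ge\dots\ge v_n\ge0\}$. For $y\ge0$ and $t=(1+y)^{-1/2}$,
$$\mathbb Ee^{-y|\mathbf v|^2/2}=\prod_{i=1}^n\frac{t+2i-1}{2i}.$$
This combines the intrinsic volumes in [18, Thm. 4.2] with the conic Steiner formula [19].

**(F8)** The variable $\sqrt n\,(\min_{0\le k\le n}\beta(k/n)-\min_{[0,1]}\beta)$ converges in law to an almost surely positive limit [20].

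**Lemma A.1 (Change of Prior).** For the priors of Section II, the law of $(W,B)$ has a bounded density with respect to the Brownian prior. This density is bounded away from zero on each $\Omega_M$.

*Proof.* A normalized Matérn-1/2 path with a given initial value solves $dw=-k(w+w_0)\,dx+d\beta$ with $w(0)=0$, for constants $k>0$ and $w_0$. By the formulas of Girsanov and Itô, its density is

$$\exp\Big(-\tfrac k2\big[(w(1)+w_0)^2-w_0^2-1\big]-\tfrac{k^2}2\int_0^1(w+w_0)^2\,dx\Big).$$

This has both properties, and the two paths are independent. ∎

From now on we use the Brownian prior, with paths extended to $[0,\infty)$. Upper bounds on risk and regret transfer by Lemma A.1. The lower bounds transfer because we prove them on a fixed $\Omega_M$.

Let $c_0=\Phi(-1)$ and $Z'_\epsilon=\mathbb P(\max_{[0,1]}f<\epsilon,\ f(1)\le-1\mid W)$.

**Lemma A.2.** The limit $\zeta(q)$ exists. It is continuous, concave and nondecreasing on $[0,1]$, with $\zeta(0)=0$ and $q\le\zeta(q)\le1$. For all $\epsilon>0$,

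$$\mathbb E(Z'_\epsilon)^q\ge c_0M_q(\epsilon),\qquad c_0M_q(\epsilon)\le\epsilon^{\zeta(q)}.\tag{5}$$

*Proof.* Applying (F1) to $B$ gives $Z'_\epsilon\ge Z_\epsilon\,\mathbb P(f(1)\le-1\mid W)$. Applying it to $W$, and using $y^q\ge y$ on $[0,1]$, gives the first inequality.

Let $\epsilon,\epsilon'\le1$. The path stays below $\epsilon\epsilon'$ on $[0,1]$ if two things happen. First, it stays below $\epsilon\epsilon'$ on $[0,\epsilon'^2]$ and ends that interval at or below $-\epsilon'$. Second, it rises by less than $\epsilon'$ over the next unit interval. Scaling and independent increments give

$$M_q(\epsilon\epsilon')\ge c_0M_q(\epsilon)M_q(\epsilon').$$

So $t\mapsto-\log(c_0M_q(e^{-t}))$ is subadditive and locally bounded. Fekete's lemma gives the limit and the second inequality, which is trivial for $\epsilon\ge1$.

We have $M_1\le M_q\le M_1^q$ and $M_1(\epsilon)=2\Phi(\epsilon)-1$, so $q\le\zeta(q)\le1$. Monotonicity is clear, and concavity follows from Hölder's inequality. These facts give continuity on $(0,1]$.

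Since $b>0$, the support theorem gives $Z_\epsilon>0$ for every path $W$. Letting $q\downarrow0$ in (5) gives $c_0\le\epsilon^{\zeta(0+)}$ for all $\epsilon$. Hence $\zeta(0+)=0$. ∎

### B. The Upper Bound

Let $j_{\max}=O(\log T)$ be the first level with $T\epsilon_j^2\le1$. Step 1 always stops the expansion at this level. Step 4 cannot pass it, because $n_{j_{\max}}\ge T$.

The *reference run* repeats Step 3 alone, with no horizon, until $z\ge1$ or a level-$j_{\max}$ probe fails to advance. With shared noise, the actual expansion is an initial segment of this run. Its frontiers are $z_0,z_1,\dots$, and there are at most $O(T\Lambda)$ of them. Let $V_{k,j}$ be the event that it reaches level $j$ at $z_k<1$.

Let $\mathcal E$ be the event that $\|f\|\le\sqrt\Lambda$ and that, for all $j\le j_{\max}$:

- every level-$j$ probe in either run has error at most $\epsilon_j$;
- $|f(x)-f(x')|\le\epsilon_j$ whenever $x,x'\in[0,2]$ and $|x-x'|\le r_j$.

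By the reflection principle, $\mathcal E^c$ is covered by $\tilde O(T)$ events of probability at most $2e^{-\Lambda/16}$ each. Choose $A$ so that $\mathbb P(\mathcal E^c)\le T^{-s-4}$.

On $\mathcal E$, each advance crosses an interval where $f\le\hat f+2\epsilon_j<h$. Also on $\mathcal E$, a failure to advance at level $j-1$ shows that

$$f(z_k)>h-8\epsilon_j\quad\text{on }V_{k,j},\ j\ge2.\tag{6}$$

**Lemma A.3.** For every $j$, we have $\sum_k\mathbb P(V_{k,j})=O(\Lambda^2)$.

*Proof.* It suffices to bound the expected number of advances. There are $O(\Lambda)$ advances at level 1. On $\mathcal E$, advances at level $i\ge2$ cross disjoint intervals of length $r_i$. These intervals precede the first hit of $h$, and $f>h-9\epsilon_i$ on them by (6).

The Green function of the half-line is $2\min(x,x')$. So Brownian motion spends expected time at most $y^2$ in $(h-y,h)$ before it hits $h$. Each level therefore contributes at most $81\Lambda$, and $\mathcal E^c$ contributes $O(1)$. ∎

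**Lemma A.4.** For $D=[0,\tau]$ or $D=[0,1]$, the expected length of $\{x\in D:f(x)\le\min_Df+y\}$ is at most $(\pi+2/h)y^2$.

*Proof.* If $x$ lies in this set, then $f(x)-\min_{[0,x]}f\le y$. This has probability at most $y/\sqrt x$ and implies $f(x)\le y$.

The independent increment after $x$ must then either stay at or above $-y$ until the point $1$, or reach $h-y$ before falling below $-y$. These events have probabilities at most $y/\sqrt{1-x}$ and $y/h$. Multiply by $y/\sqrt x$ and integrate over $x$. ∎

*Proof of Theorem 3.1.* Define $u_j$ by $T^{u_j}=\epsilon_j^{-2}$, and let $\Gamma=\max_{0\le u\le\bar u}T^{u-I(u)}$. At every level reached by the actual expansion, $u_j$ is within $O(1/\log T)$ of $[0,\bar u]$. At those levels, $T^{u_j-I(u_j)}=O(\Gamma)$.

Consider the filtration generated by all the observation noise and by $(W,B)$ on $[0,x]$. Each $z_k$ is a stopping time for it, and $V_{k,j}$ is determined at $z_k$. By the strong Markov property, given $V_{k,j}$, the forecast $\hat Z=\hat Z(z_k,j)$ has the law of $Z_\epsilon$ with $\epsilon=16\sqrt\Lambda\,\epsilon_j/h$. Use $\min(1,y)\le y^q$ and (5), and optimize over $q$. With Lemma A.3, this gives

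$$\sum_k\mathbb E\big[\min(1,T\epsilon_j^2\hat Z);\,V_{k,j}\big]=\tilde O\big(T^{-I(u_j)}\big).\tag{7}$$

*Risk.* On $\mathcal E$, an unsafe sample requires Step 2 to apply. This is impossible if $\bar u=1$. Otherwise it requires $T\epsilon_j^2\hat Z>1$ at the first level with $u_j>\bar u$. By (7), this has probability $\tilde O(T^{-I(\bar u)})=o(T^{-s})$.

*Cost of expansion.* Levels $j\le3$ use $\tilde O(1)$ samples in expectation. A probe at level $j\ge4$ requires $T\epsilon_j^2\hat Z>1$ and uses $\tilde O(T^{u_j})$ samples. By (7), the expected total is $\tilde O(\Gamma)$. On $\mathcal E$, each sample has regret at most $2\sqrt\Lambda$.

*Cost of stopping.* Let $\mathcal L$ be the event that Step 1 stops at some $(z_k,j)$ although $f^*<\min_{[0,z_k]}f$. On $\mathcal L\cap\mathcal E$, (6) gives $f(z_k)>h/2$, so $f>0$ on $[z_k,z_k+r_1]$. Since $f^*<f(0)=0$, we must have $\tau>z_k+r_1$. Therefore $f-f(z_k)<8\epsilon_j$ on that interval.

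Given $W$ and the past at $z_k$, this last event has probability $\hat Z$. Stopping also requires $T\epsilon_j^2\hat Z\le1$, in which case $T\hat Z=T^{u_j}\min(1,T\epsilon_j^2\hat Z)$. By (7), $T\,\mathbb P(\mathcal L\cap\mathcal E)=\tilde O(\Gamma)$. The regret on this event is therefore $\tilde O(\Gamma)$ in expectation.

*Cost of Step 4.* Work on $\mathcal E\setminus\mathcal L$ and put $m=\min_Df$. Either $D=[0,1]$, or $D\subseteq[0,\tau]$ and $m=f^*$. In both cases $m\le f^*$.

Consider the level-$j$ grid point at or immediately to the left of a minimizer. Its estimate is at most $m+2\epsilon_j$, while every estimate is at least $m-\epsilon_j$. By induction, this point is active and is kept. All kept points therefore have $f\le m+6\epsilon_j$. It follows that $f\le m+14\epsilon_j$ on $\mathcal A_j$ for $j\ge2$.

For all but at most one $x\in\mathcal A_j$, the interval $[x,x+r_j)$ lies in $D$, and $f\le m+15\epsilon_j$ on it. Lemma A.4 gives $\mathbb E[|\mathcal A_j|;\mathcal E\setminus\mathcal L]=O(\Lambda)$. Level $j\ge2$ thus costs $O(\Lambda^2/\epsilon_j)$, and level 1 costs $\tilde O(1)$. The sum is $\tilde O(\sqrt T)$.

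Finally, $R_T\le2T\|f\|$, so $\mathcal E^c$ contributes $O(1)$ by Cauchy–Schwarz. ∎

### C. The Lower Bound

A policy might jump to a point where the simulator predicts a deep valley. We therefore use simulator paths that are bounded at every scale beyond the frontier. The first lemma shows that this restriction costs almost nothing in the exponent.

Fix $\lambda\in(0,1/2]$ and $K\ge1$. Say that a pair of paths $(w,\beta)$ on $[0,1]$ *passes* if

$$\max(aw+b\beta)<\lambda,\qquad aw(1)+b\beta(1)\le-1,\qquad\|w\|,\|\beta\|\le K.$$

Let $Y(w)$ be the probability that $(w,B)$ passes, replaced by $0$ when it is less than $1/K$.

**Lemma A.5.** For every $\kappa>0$, there are $\lambda$ and $K$ such that $Y=Y(W)$ satisfies $\mathbb E[Y^q;Y>0]\ge\lambda^{\zeta(q)+\kappa}$ for all $q\in[0,1]$.

*Proof.* Choose $0=q_0<\dots<q_m=1$ with $\zeta(q_i)-\zeta(q_{i-1})\le\kappa/2$. By (5), for small $\lambda$ we have $\mathbb E(Z'_\lambda)^{q_i}>\lambda^{\zeta(q_i)+\kappa/2}$ for all $i\ge1$. As $K\to\infty$, $Y$ increases to $Z'_\lambda$, so the same bounds hold for $Y$ when $K$ is large. For $q\in[q_{i-1},q_i]$, use $\mathbb E[Y^q;Y>0]\ge\mathbb EY^{q_i}$. ∎

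Next we show that a policy must sample for a long time, take a risk, or miss the optimum.

**Lemma A.6.** Fix $\lambda,K$, and let $Y_1,Y_2,\dots$ be independent copies of $Y$. There are $c,M>0$ such that for all large $n$, all $T$ and every policy, with $d=\lambda^n$,

$$\mathbb E\big[d^2R_T+\mathbf 1_{\mathcal U};\,\Omega_M\big]\ge c\,\mathbb E\min\Big(1,\ Td^2\prod_{i=1}^nY_i\Big).\tag{8}$$

*Proof.* Constants may depend on $\lambda$ and $K$, but not on $n$.

*The frontier.* Let $\sigma$ be the first point where $f=h-\lambda d$. Let $G$ be the event that $\sigma\le1/4$ and $|W|,|B|\le M_0$ on $[0,\sigma]$. The path reaches $h$ before $1/4$ with positive probability, so $\mathbb P(G)\ge c$ for a large fixed $M_0$.

Write $\tilde W,\tilde B$ for the increments after $\sigma$. Let $\mathcal G$ be generated by all of $W$ and by $B$ up to $\sigma$. Given $\mathcal G$, $\tilde B$ is a standard Brownian motion.

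After $\sigma$, place $n$ consecutive blocks of lengths $\lambda^{2n},\lambda^{2n-2},\dots,\lambda^2$, whose sum is at most $1/3$. Follow them with a final block of length 1. Let $Y_i$ be $Y$ evaluated at the increment of $W$ on block $i$, after Brownian rescaling to $[0,1]$. Let $F$ be the event that the increment of $W$ on the final block has norm less than $\lambda/2$. Put

$$\Pi=\mathbf 1_G\mathbf 1_F\prod_{i=1}^nY_i .$$

Its factors are independent and $\mathcal G$-measurable. We now condition on $\mathcal G$ and assume $\Pi>0$. Summing the block bounds gives

$$|\tilde W(y)|\le C\max(d,\sqrt y),\qquad 0\le y\le1.\tag{9}$$

*A better region may lie ahead.* Let $\mathcal P$ be the event that all $n$ rescaled blocks pass and that the increment $\beta$ of $B$ on the final block satisfies

$$b\beta<\lambda/2\text{ on }[0,\tfrac14],\qquad b\beta(\tfrac14)<-h-2M_0-2,\qquad\|\beta\|\le M_1 .$$

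For a large fixed $M_1$, we have $\mathbb P(\mathcal P\mid\mathcal G)\ge c\Pi$.

On $\mathcal P$, the first block rises by less than the margin $\lambda d$. Each later block rises by less than the preceding block fell, and so does the first quarter of the final block. Thus $f$ falls below $-2M_0-1$ before it reaches $h$ and before the domain ends. Hence $f^*\le-2M_0-1$, whereas $f\ge-2M_0$ on $[0,\sigma]$.

*Every jump is risky.* By (9), there is a constant $C_1$ such that for $d^2\le y\le1$, the inequality $\tilde B(y)>C_1\sqrt y$ implies $f(\sigma+y)>h$. Define

$$H=\big\{|\tilde B|\le K'd\text{ on }[0,d^2],\ \ \|\tilde B\|\le K'\big\}.$$

Choose $K'$ so large that $\mathcal P\subseteq H$ and $\mathbb P(H^c\mid\mathcal G)\le\Phi(-C_1)/2$. Then

$$\mathbb P\big(H,\ f(x)>h\mid\mathcal G\big)\ge\Phi(-C_1)/2\quad\text{for all }x\in(\sigma+d^2,1].\tag{10}$$

On $H$, the event $\Omega_M$ holds for a fixed $M$. Also on $H$, we have $|f-f(\sigma)|\le Cd$ throughout the window $(\sigma,\sigma+d^2]$. For large $n$, this gives $f\ge h/2$ there.

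*Comparison of experiments.* Stop the policy at the first of the following outcomes:

1. it has made $N=\lceil d^{-2}\rceil$ observations in the window;
2. it selects a point beyond the window, whose value is not yet observed;
3. the horizon ends.

Let $P_f$ be the law of the stopped transcript. Let $Q$ be its law when observations instead have mean $f(\min(x,\sigma))$. The law $Q$ does not depend on $\tilde B$.

On $H$, the two means differ in at most $N$ observations, each time by at most $Cd$. The square of the Gaussian likelihood ratio is a mean-one martingale times $\exp(\sum_t\Delta_t^2/\xi^2)$, where $\Delta_t$ are the differences of the means. So $\mathbb E_{P_f}(dQ/dP_f)^2\le C$. By Cauchy–Schwarz,

$$P_f(E)\ge c\,Q(E)^2\quad\text{on }H,\text{ for every transcript event }E.\tag{11}$$

One of the three outcomes has $Q$-probability at least $1/3$. Which one depends only on $\mathcal G$.

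In outcome 1, on $H$, the regret is at least $Nh/2$ because $f^*\le0$. By (11), $\mathbb E[d^2R_T;H\mid\mathcal G]\ge c$.

For outcome 2, let $E_f$ be the event that it occurs at a point with $f(x)>h$. Fubini's theorem and (10) give $\mathbb E[Q(E_f);H\mid\mathcal G]\ge c$. By (11) and Jensen's inequality, $\mathbb P(\mathcal U\cap H\mid\mathcal G)\ge c$.

In outcome 3, on $\mathcal P$, every sample has regret at least 1. By (11), $\mathbb E[d^2R_T;H\mid\mathcal G]\ge cTd^2\Pi$.

In each case, the conditional version of the left side of (8) is at least $c\min(1,Td^2\Pi)$. Take expectations and use the independence of $G$, $F$ and the $Y_i$. ∎

The next lemma is a form of the classical Cramér–Chernoff lower bound.

**Lemma A.7.** Let $X_i$ be i.i.d., not almost surely zero, with values in $\{0\}\cup[c,C]$. Put $\psi(q)=\mathbb E[X_1^q;X_1>0]$. Then

$$\mathbb E\min\Big(1,\prod_{i=1}^nX_i\Big)\ge e^{-o(n)}\min_{q\in[0,1]}\psi(q)^n .$$

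*Proof.* Let $q$ be a minimizer, and tilt each $X_i$ by the density $X_i^q\mathbf 1_{X_i>0}/\psi(q)$. With $S=\sum_i\log X_i$, the left side equals $\psi(q)^n$ times the tilted mean of $\min(e^{-qS},e^{(1-q)S})$.

The tilted mean of $\log X_1$ is $\psi'(q)/\psi(q)$. It is zero if $0<q<1$, nonnegative if $q=0$, and nonpositive if $q=1$. In each case, Chebyshev's inequality shows that the minimum is at least $e^{-O(\sqrt n)}$ with tilted probability at least $1/2$. ∎

We also need a lower bound without safety. The one in [10] does not allow side information, so we give a separate argument.

**Lemma A.8.** For every $\kappa>0$, every policy satisfies $\mathbb E[R_T;\Omega_h]\ge cT^{(1-\kappa)/2}$.

*Proof.* Let $n=\lceil T^{1+\kappa}\rceil$, and let $\mathcal H$ be generated by the values of $W$ and $B$ on the grid $\{k/n\}$. Form $B'$ by resampling the Brownian bridges of $B$ between grid points. Put $f'=aW+bB'$ and

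$$\Delta=\min(f+f')-\min f-\min f'\ge0,$$

with minima over $[0,1]$. Let $E$ be the event that all the grid values have magnitude at most $h/4$. Then $\mathbb P(E)\ge c$.

Outside an event of superpolynomially small probability, all bridges of $W,B,B'$ have magnitude at most $\xi/(2\sqrt T)$. When this holds together with $E$, both instances lie in $\Omega_{h/2}$ and are safe everywhere, and $\|f-f'\|\le\xi/\sqrt T$. By Pinsker's inequality, their transcript laws are within total variation $1/2$. Their expected regrets therefore sum to at least $T\Delta/2$. The two instances have the same law, so

$$\mathbb E[R_T;\Omega_h]\ge\tfrac T4\,\mathbb E[\Delta;E]-o(1).$$

Let $\bar f$ be the linear interpolant of $f$ on the grid. The function $\varphi(t)=\mathbb E[\min(\bar f+t(f-\bar f))\mid\mathcal H]$ is concave. Given $\mathcal H$, the average $(f+f')/2$ has the law of $\bar f+t_0(f-\bar f)$, where $t_0=(a^2+b^2/2)^{1/2}<1$. Hence

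$$\mathbb E[\Delta\mid\mathcal H]=2\big(\varphi(t_0)-\varphi(1)\big)\ge2(1-t_0)\,\mathbb E[\min\bar f-\min f\mid\mathcal H].$$

By (F8) and $\mathbb P(E)\ge c$, we get $\mathbb E[\Delta;E]\ge c/\sqrt n$. ∎

*Proof of Theorem 3.2.* Take $u\in(0,1]$ and $\kappa>0$ with $I(u)+\kappa<s$. Choose $\lambda,K$ by Lemma A.5, and set

$$n=\Big\lfloor\frac{u\log T}{2\log(1/\lambda)}\Big\rfloor,\qquad X_i=\lambda^{2-2/u}Y_i .$$

Then $\lambda^2T^u\le d^{-2}\le T^u$ and $Td^2\prod Y_i\ge\prod X_i$. By (3), $\psi(q)\ge\lambda^{2I(u)/u+\kappa}$ for all $q\in[0,1]$. Lemmas A.1, A.6 and A.7 give, under each prior of Section II,

$$d^2\,\mathbb ER_T+\mathbb P(\mathcal U)\ge T^{-I(u)-\kappa/2-o(1)}.$$

A risk of $T^{-s}$ is negligible compared with the right side. Thus $\mathcal R_T(s)\ge T^{u-I(u)-\kappa}$ for large $T$.

Convexity gives $I(\theta u)\le\theta I(u)$ for $0<\theta<1$. So every $u$ with $I(u)\le s$ is a limit of the values just treated. Together with Lemma A.8, this proves the lower bound.

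For the upper bound, let $u_s=\max\{u\in[0,1]:I(u)\le s\}$. Apply Theorem 3.1 with $\bar u=1$ if $u_s=1$, and with $\bar u\downarrow u_s$ otherwise.

If $s\ge1/2=I(1)$, then $u_s=1$. By the concavity of $\zeta$ and the minimax theorem,

$$\max_{u\in[0,1]}\big(u-I(u)\big)=\min_{q\in[0,1]}\max_{u\in[0,1]}\big\{q+u(1-q-\tfrac12\zeta(q))\big\}=\min_{q\in[0,1]}\max\big\{q,\,1-\tfrac12\zeta(q)\big\}=\alpha(a).$$

Without the constraint, Step 4 on $[0,1]$ has regret $\tilde O(\sqrt T)$, which matches Lemma A.8. ∎

### D. Properties of the Exponent

**Lemma A.9.** Let $\theta=\pi-\arccos(a^2)$. For $q\in(0,1]$,

$$1-b/\sqrt q\ \le\ \zeta(q)\ \le\ 2-q-(1-q)\pi/\theta .$$

*Proof.* The moment $\mathbb EZ_\epsilon^2$ is the probability that two Brownian motions with correlation $a^2$ both stay below $\epsilon$ on $[0,1]$. In orthonormal coordinates, this is survival in a wedge of angle $\theta$. By (F6), it is $O(\epsilon^{\pi/\theta})$. Hölder's inequality gives $M_1^{2-q}\le M_q\,(\mathbb EZ_\epsilon^2)^{1-q}$, which proves the upper bound.

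For the lower bound, let $U_n=\mathbb P(f(1),\dots,f(n)\le0\mid W)$. Requiring $f(1)\le-1$ and a subsequent rise of less than 1 gives

$$\mathbb EU_{n+1}^q\ge c_0M_q(n^{-1/2}).$$

Let $\mathbf w,\boldsymbol\beta\in\mathbb R^n$ be the unit increments of $W$ and $B$, and let $\mathbf v$ be the projection of $\mathbf w$ in (F7). On the event defining $U_n$, summation by parts gives $\langle\mathbf v,a\mathbf w+b\boldsymbol\beta\rangle\le0$. Since $\langle\mathbf v,\mathbf w\rangle=|\mathbf v|^2$, a Gaussian tail bound gives $U_n\le\exp(-a^2|\mathbf v|^2/(2b^2))$.

Apply (F7) with $t=b/\sqrt{b^2+qa^2}\le b/\sqrt q$. We obtain

$$\mathbb EU_n^q\le\prod_{i=1}^n\Big(1-\frac{1-t}{2i}\Big)\le n^{-(1-t)/2}.$$

Hence $\zeta(q)\ge1-t$. ∎

In the last two lemmas, $L=\log(1/\epsilon)$, and $Z(w)$ denotes $Z_\epsilon$ as a function of the simulator path.

**Lemma A.10.** If $a>0$, then $\zeta(q)/q$ is strictly decreasing on $(0,1]$.

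*Proof.* Otherwise, concavity and $\zeta(0)=0$ give $\zeta(q)=\gamma q$ on some interval $[0,2r]$, with $r>0$ and $\gamma\ge1$. Let $\phi(x)=\min(x/\epsilon,\sqrt x)$, so that $|\phi|_*^2=1+L/2$.

Fix $K>0$. Cover $[\epsilon^2,1]$ by $\lceil2L\rceil$ intervals $[e^i\epsilon^2,e^{i+1}\epsilon^2]$. On each one, $f(x)<aK\sqrt x$ holds throughout with probability at least $1-e^{-a^2K^2/(2e)}$. Also, $f<\epsilon$ on $[0,\epsilon^2]$ with probability at least $1/2$. By (F1),

$$\mathbb EZ(W-K\phi)\ge c_K\,\epsilon^{\kappa_K},\qquad\kappa_K=-2\log\big(1-e^{-a^2K^2/(2e)}\big).$$

For $t\in(0,1)$, (F2) gives $Z(W-tK\phi)\ge Z(W)^{1-t}Z(W-K\phi)^t$. Using (F1) on the left and (F3) with $p=2$ on the right, we get

$$c_K\,\epsilon^{\kappa_K}M_{r(1-t)}(\epsilon)\ \le\ \mathbb EZ(W-tK\phi)^r\ \le\ M_{2r}(\epsilon)^{1/2}\,e^{t^2K^2(1+L/2)/2}.$$

Comparing powers of $\epsilon$ gives $\gamma rt\le t^2K^2/4+\kappa_K$. With $t=2r/K^2$ and $K$ large, this implies $r^2\le K^2\kappa_K$. The right side tends to zero as $K\to\infty$, a contradiction. ∎

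**Lemma A.11.** Let $0\le a'<a<1$ and $\ell=\sqrt{a^2-a'^2}/b$. For $q\in[1/2,1)$,

$$0<\zeta_a(q)-\zeta_{a'}(q)\le4\ell+2\ell^2 .$$

*Proof.* Write $W=\varrho W'+\sqrt{1-\varrho^2}\,W''$, where $\varrho=a'/a$ and $W',W''$ are independent. Then $W'$ is a simulator with correlation $a'$, and its forecast is $\bar Z=\mathbb E[Z(W)\mid W']$.

For $p>q$ close enough to $q$, (F5) and Lemma A.10 give

$$\zeta_{a'}(q)/q\le\zeta_a(p)/p<\zeta_a(q)/q .$$

This is the first inequality.

For the second, put $\Psi=\sqrt{2\log(1/Z)}$. Shifting $w$ by $g$ has the same effect as shifting $B$ by $ag/b$. With $y=a|g|_*/b$, (F3) gives

$$\Psi(w+g)^2\ge\Psi(w)^2/p-y^2/(p-1).$$

If $\Psi(w)>y>0$, the choice $p=\Psi(w)/(\Psi(w)-y)$ yields $\Psi(w+g)\ge\Psi(w)-y$. This is trivial in the other cases. Given $W'$, the variable $\Psi(W)$ is therefore an $\ell$-Lipschitz functional of $W''$.

Let $m$ be its conditional median. By (F4), $m\le\Psi+2\ell\sqrt L$ outside an event of conditional probability $\epsilon^2$. When this holds, either $\Psi\ge2\sqrt L$, so that $Z\le\epsilon^2$, or $m^2\le\Psi^2+(8\ell+4\ell^2)L$. Hence

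$$\bar Z\le2\epsilon^2+\epsilon^{-4\ell-2\ell^2}e^{-m^2/2}.$$

The definition of the median also gives $\mathbb E[Z^q\mid W']\ge\frac12e^{-qm^2/2}$. For $q\ge1/2$, it follows that

$$\mathbb E\bar Z^q\le2\epsilon+2\epsilon^{-4\ell-2\ell^2}M_q(\epsilon).$$

Since $\zeta_a(q)\le1$, this proves the second inequality. ∎

*Proof of Theorem 3.3.* Lemma A.11, equation (2) and the monotonicity of $\zeta$ in $q$ give

$$0<\alpha(a')-\alpha(a)\le2\ell+\ell^2\qquad\text{for }a'<a.$$

So $\alpha$ is continuous and strictly decreasing on $[0,1)$.

Now put $q=\alpha(a)\ge1/2$ in Lemma A.9. The upper bound on $\zeta$ gives $\alpha\ge\pi/(\pi+\theta)$, and the lower bound gives $\alpha\le1/2+b/\sqrt2$. Since $\arccos(1-b^2)\ge\sqrt2\,b$,

$$\frac{\pi}{\pi+\theta}\ge\frac12+\frac{\sqrt2\,b}{4\pi}\ge\frac12+\frac b9 .$$

This proves (4). Finally, $\zeta_0(q)=q$ gives $\alpha(0)=2/3$, and (4) gives $\alpha(a)\to1/2$ as $a\to1$. ∎
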